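\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Root}{\mathrm{Root}}
\newcommand{\Inc}{\mathrm{Inc}}

\title{Smooth Convex Stochastic Zeroth-Order Optimization under Weak Sparsity in $\tO(\epsilon^{-1/3})$ Rounds and $\tO(\epsilon^{-2})$ Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize a convex expectation $F(x)=\E[f(x,\xi)]$ over $\R^d$ from values of $f$. The sample costs have $L$-Lipschitz gradients of variance at most $\sigma^2$ in the Euclidean norm, a sample may be evaluated at five points, and some minimizer has 1-norm at most $R$. The query complexity of this problem is known to grow at most logarithmically in $d$. We ask how many sequential rounds of queries such a dimension-insensitive method needs. Our algorithm reaches accuracy $\epsilon$ in $\tO((LR^2/\epsilon)^{1/3})$ rounds, which improves on the exponent $1/2$ of Nesterov acceleration. If the sample costs are convex, or if $\sigma\ge LR$, it makes $\tO(LR^2/\epsilon+\sigma^2R^2/\epsilon^2)$ queries in total. Otherwise $\sigma^2$ is replaced by $\sigma^2+\sigma LR$. In the first two cases, and for $d\ge CK^5M$, we conclude that the minimax error of $K$ rounds of $M$ queries is
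\[
\min\Big\{LR^2,\ \frac{LR^2}{K^3}+\frac{LR^2}{KM}+\frac{\sigma R}{\sqrt{KM}}\Big\}
\]
up to logarithmic factors. The optimal number of rounds and the optimal number of queries are then attained together. The upper bound extends to any known compact convex set containing a minimizer, with its Gaussian width in place of $R$.
\end{abstract}

\section{Introduction}\label{sec:intro}

When an objective is computed by a simulator, often only its values can be observed. Many simulations can run side by side, but one that depends on earlier results has to wait for them. A zeroth-order method therefore has two costs: the number of values it requests, and the number of sequential rounds in which it requests them.

We study both costs for the stochastic zeroth-order optimization (S-ZOO) problem
\begin{equation}\label{problem}
\min_{x\in\R^d}\ \{F(x):=\E[f(x,\xi)]\},
\end{equation}
where $d\ge3$, $f$ is measurable, and $F$ is finite and convex. We write $F^*$ for the optimal value and $\|\cdot\|$ for the Euclidean norm. Our standing assumptions are those of Liu and Yang \cite{LY}, with known constants $L,R>0$ and $\sigma\ge0$.

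\begin{assumption}\label{a:oracle}
The algorithm can have independent copies of $\xi$ drawn. A \emph{query} names a point $x\in\R^d$ and one of the copies, and returns $f(x,\xi)$. Nothing else is observed.
\end{assumption}

\begin{assumption}\label{a:smooth}
For almost every $\xi$, the function $f(\cdot,\xi)$ is differentiable and $\|\nabla f(x,\xi)-\nabla f(y,\xi)\|\le L\|x-y\|$ for all $x,y$.
\end{assumption}

\begin{assumption}\label{a:var}
For all $x$, $\E[\nabla f(x,\xi)]=\nabla F(x)$ and $\E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{a:weak}
Some minimizer $x^*$ of \eqref{problem} satisfies $\|x^*\|_1\le R$.
\end{assumption}

A \emph{round} is a batch of queries chosen from the answers to earlier rounds and the algorithm's own randomness. Assumption \ref{a:oracle} lets a sample be evaluated at several points; our method uses at most five, where \cite{LY} uses two. Assumption \ref{a:weak} is called weak sparsity. It restricts the solution and puts no sparsity condition on the gradients. Two further conditions are used only where stated.

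\begin{assumption}\label{a:convex}
For almost every $\xi$, the function $f(\cdot,\xi)$ is convex.
\end{assumption}

\begin{assumption}\label{a:strong}
$F$ is $\mu$-strongly convex and $x^*$ has at most $s$ nonzero entries, with $\mu>0$ and $s\ge1$ known.
\end{assumption}

We put $\chi=0$ when Assumption \ref{a:convex} is imposed and $\chi=1$ when it is not.

Euclidean gradient-free methods have query bounds polynomial in $d$ \cite{NS,GL}, and some such dependence is unavoidable without more structure \cite{DJWW}. Sparse or compressible gradients reduce it to powers of $\ln d$ \cite{WDBS,BG,CMYZ}. Liu and Yang \cite{LY} assume only weak sparsity. For fixed $L,R,\sigma$, their SI-SGF algorithm takes $K=O(\epsilon^{-1})$ rounds of $M=O(\epsilon^{-2}\ln d)$ queries. They leave the optimality of their bounds open, and they search experimentally for the best way to divide a fixed budget into $K$ and $M$.

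If rounds are ignored, a better query bound is available. The non-accelerated method of Gorbunov, Dvurechensky and Gasnikov \cite{GDG}, in its $\ell_1$ setup, makes
\begin{equation}\label{Nstar}
\tO\big(LR^2/\epsilon+\sigma^2R^2/\epsilon^2\big)
\end{equation}
queries in $\tO(LR^2/\epsilon)$ rounds. Their accelerated method pays a factor $\sqrt d$. Applying a batched gradient estimator inside a Nesterov-type scheme is a standard way to save rounds \cite{Gas}, and for smooth objectives it gives order $\epsilon^{-1/2}$ of them \cite{LBG}.

With exact gradients, the exponent $1/2$ is not the limit on an $\ell_1$ ball. In answer to a question of Guzm\'an \cite{Guz}, the rate $LR^2/K^3$ was recently obtained for quadratics by Ouyang \cite{Ouy}. It was obtained for smooth convex functions, up to logarithms, by Mart\'inez-Rubio, Bullins, Guzm\'an and Molina \cite{MBGM} and by Loginov et al.\ \cite{Log}. The last two methods keep the \emph{maximum} of all tangent planes seen so far. Errors in those planes do not average out, and a single bad plane can cut off the solution. Estimating one plane afresh to accuracy $\epsilon$ from random differences already takes the whole budget \eqref{Nstar}. Doing so in every round costs order $\epsilon^{-7/3}$ queries, or $\epsilon^{-4/3}$ without noise.

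We show that all the planes together can be estimated for about the price of one. Our tree-anchored stochastic gradient-free (TA-SGF) algorithm uses
\begin{equation}\label{headline}
\tO\Big(\Big(\frac{LR^2}{\epsilon}\Big)^{1/3}\Big)\ \text{rounds}\qquad\text{and}\qquad
\tO\Big(\frac{LR^2}{\epsilon}+\frac{(\sigma^2+\chi\sigma LR)R^2}{\epsilon^2}\Big)\ \text{queries}
\end{equation}
under Assumptions \ref{a:oracle}--\ref{a:weak} (Theorem \ref{thm:main}). To our knowledge, no earlier method combines the query bound \eqref{Nstar} with fewer than order $\epsilon^{-1/2}$ rounds, even for $\sigma=0$. Table \ref{tab} gives a comparison.

The round bound marks the limit of dimension insensitivity. A method that reaches accuracy $\epsilon$ in $K<c(LR^2/\epsilon)^{1/3}$ rounds needs $\Omega(d/K^4)$ queries (Theorem \ref{thm:lower}). In high dimension the query bound is also optimal up to logarithms if $\chi=0$ or $\sigma\ge LR$. In those cases we obtain the minimax error for each pair $(K,M)$ with $d\ge CK^5M$ (Corollary \ref{cor}). For nonconvex sample costs with $0<\sigma<LR$, both exponents of $\epsilon$ are still optimal, but our query bounds can differ by a factor $LR/\sigma$.

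\begin{table}[ht]
\caption{Rounds and queries needed for accuracy $\epsilon$ under Assumptions \ref{a:oracle}--\ref{a:weak}, with logarithmic factors omitted. $D_0$ is the squared distance from the initial point to $x^*$. In the fourth row each gradient is replaced by $d+1$ function values. The last row is for large $d$, and its round bound applies to methods with $O(d/K^4)$ queries, for a small enough constant.}\label{tab}
\centering\small
\begin{tabular}{llll}
\toprule
Algorithm & Rounds & Queries & Further condition\\
\midrule
SI-SGF \cite{LY} & $L(D_0+R)/\epsilon$ & $L\sigma^2(D_0+R)^3/\epsilon^3$ & none\\
RDFDS \cite{GDG} & $LR^2/\epsilon$ & $LR^2/\epsilon+\sigma^2R^2/\epsilon^2$ & none\\
ARDFDS \cite{GDG} & $(dLR^2/\epsilon)^{1/2}$ & $(dLR^2/\epsilon)^{1/2}+\sigma^2R^2/\epsilon^2$ & none\\
First-order \cite{MBGM,Log} & $(LR^2/\epsilon)^{1/3}$ & $d\,(LR^2/\epsilon)^{1/3}$ & no noise\\
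\midrule
TA-SGF & $(LR^2/\epsilon)^{1/3}$ & $LR^2/\epsilon+(\sigma^2+\sigma LR)R^2/\epsilon^2$ & none\\
TA-SGF & $(LR^2/\epsilon)^{1/3}$ & $LR^2/\epsilon+\sigma^2R^2/\epsilon^2$ & $\chi=0$ or $\sigma\ge LR$\\
Lower bound & $(LR^2/\epsilon)^{1/3}$ & $LR^2/\epsilon+\sigma^2R^2/\epsilon^2$ & see caption\\
\bottomrule
\end{tabular}
\end{table}

The method arranges its iterates in a dyadic tree and estimates only the \emph{difference} between the tangent planes at a node and at its parent. Each estimate is shifted down by a multiple of the estimated Bregman divergence between the two points. The planes then remain valid lower bounds up to a small tolerance, at the price of a slack proportional to that divergence. Each iterate is also pulled slightly toward its parent, and this produces a gain proportional to the same divergence. The gains cancel the slack on all time scales at once, with batch sizes fixed in advance.

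Several ingredients come from earlier work. Pulling toward a single reference point is the negative momentum of Allen-Zhu \cite{AZ}. Nested and tree-shaped variance reduction appear in \cite{ZXG,AFKT}. Our search points are a regularized form of Sellke's functional Steiner point \cite{Sel}. The movement bound for Steiner points is due to Bubeck et al.\ \cite{BKLLS}, and its use for optimization on the $\ell_1$ ball is due to \cite{MG,MBGM,Log}. Our contribution is the one-sided estimator and the multiscale cancellation that let such a method run on the budget \eqref{headline}. The lower bounds adapt standard constructions.

\subsection{Outline}
Section \ref{sec:est} builds the estimators and Section \ref{sec:alg} states the algorithm. Section \ref{sec:main} treats the convex case, the strongly convex case and the lower bounds. Section \ref{sec:end} lists what remains open. Appendix \ref{app} contains the deferred proofs.

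\subsection{Notations}
We write $[n]=\{1,\dots,n\}$. The letters $c,C$ denote universal positive constants, and $\tO$ hides logarithmic factors. The letter $u$ denotes a standard Gaussian vector in $\R^d$. The tangent plane at $b$ and the Bregman divergence are
\[
\ell_b(v):=F(b)+\ip{\nabla F(b)}{v-b},\qquad B(a,b):=F(a)-\ell_b(a)\ge0 .
\]
For every convex function on $\R^d$ with $L$-Lipschitz gradient \cite[Theorem 2.1.5]{Nes},
\begin{equation}\label{coco}
\frac1{2L}\|\nabla F(a)-\nabla F(b)\|^2\le B(a,b)\le\frac L2\|a-b\|^2 .
\end{equation}

The algorithm works with a compact convex set $\X\subset\R^d$. For a vector $h$ and an affine function $A$, let
\[
|h|_\X:=\max_{x,y\in\X}\ip h{x-y},\qquad \|A\|_\X:=\max_{v\in\X}|A(v)| .
\]
We fix positive numbers $D\ge\operatorname{diam}\X$ and $w\ge\max\{D,\E|u|_\X\}$, so $w$ bounds the Gaussian width of $\X$. Note that $|h|_\X\le D\|h\|$. Since $\E\|u\|_\infty\le\sqrt{2\ln(2d)}$, Assumption \ref{a:weak} corresponds to
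\begin{equation}\label{l1}
\X=\{x:\|x\|_1\le R\},\qquad D=2R,\qquad w=2R\sqrt{2\ln(2d)} .
\end{equation}

\section{Tangent plane approximation via randomized differences}\label{sec:est}

We use Gaussian finite differences, as in \cite{NS}. For $\delta>0$ let $\partial_vf(x,\xi):=[f(x+\delta v,\xi)-f(x,\xi)]/\delta$. Assumption \ref{a:smooth} gives
\begin{equation}\label{fd}
|\partial_vf(x,\xi)-\ip{\nabla f(x,\xi)}v|\le L\delta\|v\|^2/2 .
\end{equation}
The length and direction of $u$ are independent and $\E\|u\|^3=(d+1)\E\|u\|$. Hence
\begin{equation}\label{radial}
\E\big[\|u\|^2|u|_\X\big]\le(d+1)w .
\end{equation}
The first lemma explains why $w$ takes the place of the dimension.

\begin{lemma}\label{lem:sketch}
Let $h_1,\dots,h_n$ be iid random vectors with $\E\|h_1\|^2\le V$. Let $u_1,\dots,u_n$ be iid standard Gaussian vectors independent of them. Then
\[
\E\Big|\frac1n\sum_{i=1}^n\ip{h_i}{u_i}u_i-\E h_1\Big|_\X\le3w\sqrt{V/n}.
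\]
\end{lemma}
\begin{proof}
Let $e_i=h_i/\|h_i\|$, or a fixed unit vector if $h_i=0$. Put $Z_i=\ip{e_i}{u_i}$, draw fresh standard normal variables $Z_i'$, and set $u_i'=u_i+(Z_i'-Z_i)e_i$. Then $u_i'$ is standard Gaussian and independent of $(h_i,Z_i)$, and
\[
\ip{h_i}{u_i}u_i=\|h_i\|Z_iu_i'+Z_i(Z_i-Z_i')h_i .
\]
Given all $(h_i,Z_i)$, the average of the first terms has the law of $n^{-1}(\sum_i\|h_i\|^2Z_i^2)^{1/2}u$. Its expected seminorm is thus at most $w\sqrt{V/n}$. The variables $h_i,Z_i,Z_i'$ are independent, so the second terms are iid with mean $\E h_1$ and second moment at most $4V$. They contribute at most $2D\sqrt{V/n}$, and $D\le w$.
\end{proof}

To raise the confidence level we use the median rule of Nemirovski and Yudin \cite{NY}. Given affine functions $A_1,\dots,A_q$, let $r_k$ be the least number such that $\|A_j-A_k\|_\X\le r_k$ for more than half of the indices $j$. The \emph{median} is the first $A_k$ with the smallest $r_k$.

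\begin{lemma}\label{lem:median}
Let $A$ be a fixed affine function, and let $A_1,\dots,A_q$ be independent with $\E\|A_k-A\|_\X\le\rho$. With probability at least $1-e^{-q/8}$, their median is within $12\rho$ of $A$.
\end{lemma}
\begin{proof}
Call $k$ good if $\|A_k-A\|_\X\le4\rho$. By Markov's and Hoeffding's inequalities, more than half of the indices are good with probability at least $1-e^{-q/8}$. In that case every good $k$ has $r_k\le8\rho$. So the median is within $8\rho$ of more than half of the $A_j$, and one of these is good.
\end{proof}

Fix $\Delta>0$, tolerances $0<\tau\le\eta$ and an integer $q\ge1$. Set
\begin{equation}\label{sizes}
n_0=\Big\lceil\frac{2^{13}(\sigma^2+2L\Delta)w^2}{\eta^2}\Big\rceil,\qquad
N_\tau=2^{16}\Big(\frac{Lw^2}{\tau}+\frac{\chi\sigma LDw^2}{\tau^2}\Big),\qquad
0<\delta\le\frac{\tau}{36(d+2)Lw}.
\end{equation}
For $a,b\in\X$ and $\lambda>0$ we define two estimators. Each is the median of $q$ independent averages, and every term of an average uses a fresh pair $(\xi,u)$.
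\begin{itemize}
\item For $\Root(a)$, each average has $n_0$ terms of the form $v\mapsto\partial_uf(a,\xi)\ip u{v-a}$. A term takes two queries.
\item For $\Inc(a,b,\lambda)$, each average has $\lceil N_\tau/\lambda\rceil$ terms of the form
\begin{equation}\label{inc}
v\mapsto\big[\partial_uf(b,\xi)-\partial_uf(a,\xi)\big]\ip u{v-a}
-(1+\lambda)\big[f(a,\xi)-f(b,\xi)-D\,\partial_{(a-b)/D}f(b,\xi)\big].
\end{equation}
A term takes five queries.
\end{itemize}
The second bracket in \eqref{inc} estimates $B(a,b)$, and
\begin{equation}\label{identity}
\ell_b(v)-\ell_a(v)=\ip{\nabla F(b)-\nabla F(a)}{v-a}-B(a,b).
\end{equation}
So $\Inc(a,b,\lambda)$ estimates $\ell_b-\ell_a$ lowered by $\lambda B(a,b)$. A larger shift permits a smaller batch.

\begin{lemma}\label{lem:est}
Under Assumptions \ref{a:oracle}--\ref{a:var}, each conclusion below holds with probability at least $1-e^{-q/8}$.
\begin{itemize}
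\item[(a)] If $F(a)-F^*\le\Delta$, then $\|\Root(a)-(\ell_a-F(a))\|_\X\le\eta$.
\item[(b)] If $\lambda\|a-b\|\le D$, then everywhere on $\X$,
\[
-2\lambda B(a,b)-\tau\ \le\ \Inc(a,b,\lambda)-(\ell_b-\ell_a)\ \le\ \tau .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) Smoothness gives $\|\nabla F(a)\|^2\le2L\Delta$, so $\E\|\nabla f(a,\xi)\|^2\le\sigma^2+2L\Delta$. By \eqref{fd}, \eqref{radial} and Lemmas \ref{lem:sketch} and \ref{lem:median}, the error is at most
\[
36w\sqrt{(\sigma^2+2L\Delta)/n_0}+6(d+1)L\delta w\le\eta/2+\tau/6\le\eta
\]
with the stated probability.

(b) Write $B=B(a,b)$ and $n=\lceil N_\tau/\lambda\rceil$. Let
\[
h=\nabla f(b,\xi)-\nabla f(a,\xi),\qquad\beta=f(a,\xi)-f(b,\xi)-\ip{\nabla f(b,\xi)}{a-b},
\]
so that $\E\beta=B$. We claim that
\begin{equation}\label{var}
\E\|h\|^2\le V\quad\text{and}\quad\operatorname{Var}\beta\le V\|a-b\|^2,\qquad\text{where } V:=2LB+2\chi\sigma L\|a-b\| .
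\end{equation}
If $\chi=0$, apply \eqref{coco} to $f(\cdot,\xi)$. It gives $\|h\|^2\le2L\beta$ and $\beta^2\le\frac L2\|a-b\|^2\beta$, and \eqref{var} follows by taking expectations. If $\chi=1$, note that for any $x,y$ the total variance of $\nabla f(x,\xi)-\nabla f(y,\xi)$ is at most
\[
\min\{4\sigma^2,L^2\|x-y\|^2\}\le2\sigma L\|x-y\| .
\]
Together with $\|\E h\|^2\le2LB$, this bounds $\E\|h\|^2$. The bound on $\operatorname{Var}\beta$ follows from Minkowski's inequality and
\[
\beta=\int_0^1\ip{\nabla f(b+t(a-b),\xi)-\nabla f(b,\xi)}{a-b}\,dt .
\]

By hypothesis, $(1+\lambda)\|a-b\|\le2D$. So by \eqref{fd}, the function \eqref{inc} differs on $\X$ from
\[
v\mapsto\ip hu\ip u{v-a}-(1+\lambda)\beta
\]
by at most $L\delta(\|u\|^2|u|_\X+D)$. By \eqref{identity}, the latter function has mean $A:=\ell_b-\ell_a-\lambda B$. Lemma \ref{lem:sketch}, \eqref{var} and \eqref{radial} show that the expected distance of one average from $A$ is at most
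\[
3w\sqrt{V/n}+2D\sqrt{V/n}+(d+2)L\delta w .
\]
Lemma \ref{lem:median} now gives, with the stated probability,
\begin{align*}
\|\Inc(a,b,\lambda)-A\|_\X&\le60w\sqrt{\frac{2LB}n}+60w\sqrt{\frac{2\chi\sigma LD}{\lambda n}}+\frac\tau3\\
&\le\lambda B+\frac{1800Lw^2}{\lambda n}+60w\sqrt{\frac{2\chi\sigma LD}{\lambda n}}+\frac\tau3\ \le\ \lambda B+\tau .
\end{align*}
The three steps use $\|a-b\|\le D/\lambda$, the inequality of arithmetic and geometric means, and $\lambda n\ge N_\tau$. Substituting the definition of $A$ proves (b).
\end{proof}

\section{The proposed tree-anchored stochastic gradient-free (TA-SGF) algorithm}\label{sec:alg}

Algorithm \ref{alg:main} repeatedly calls a stage, Algorithm \ref{alg:stage}, that halves a bound $\Delta$ on the optimality gap.

\begin{algorithm}[H]
\caption{TA-SGF.}\label{alg:main}
\begin{description}
\item[Initialization.] Given $\X,D,w,\epsilon$ and $q$, take any $x\in\X$ and set $\Delta=LD^2/2$.
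\item[While $\Delta>\epsilon$.] Replace $x$ by the output of Algorithm \ref{alg:stage} on input $(x,\Delta)$, and then halve $\Delta$.
\item[Output.] $\hat x=x$.
\end{description}
\end{algorithm}

Consider a stage with input $(x_0,\Delta)$. Its length $T=2^J$ is the least power of two such that $T\ge64$ and
\begin{equation}\label{T}
T^2\ge2^{20}LD^2/\Delta\qquad\text{or}\qquad T^3/\ln T\ge2^{31}Lw^2/\Delta .
\end{equation}
For $t\ge1$, let $m(t)$ be the largest power of two dividing $t$. The \emph{parent} of $t$ is $\pi(t):=t-m(t)$. The other parameters are \eqref{sizes} and
\begin{equation}\label{par}
\eta=\frac\Delta{64},\quad\tau=\frac\eta{J+1},\quad\alpha=\frac{32}T,\quad\theta=\frac1{2J},\quad r=\sqrt{\frac{2\eta}{L\alpha}},\quad\lambda_t=\frac\theta{4\alpha\,m(t)} .
\end{equation}

The stage maintains a convex model of $F-F(x_0)$ and moves toward a center of that model. For a continuous convex function $\Lambda$ on $\X$, let $v_\Lambda(u)$ be the unique minimizer in
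\begin{equation}\label{phi}
\phi_\Lambda(u):=\min_{v\in\X}\Big\{\Lambda(v)+\frac\eta{D^2}\|v-x_0\|^2+\frac\eta w\ip u{v-x_0}\Big\},
\end{equation}
and put $z(\Lambda):=\E[v_\Lambda(u)]$. A \emph{center} of $\Lambda$ is any $z\in\X$ with
\begin{equation}\label{center}
\|z-z(\Lambda)\|\le r/4\qquad\text{and}\qquad\Lambda(z)\le\min_\X\Lambda+3\eta .
\end{equation}
Finding a center takes no queries. By Proposition \ref{prop:center}(a) below, $z(\Lambda)$ itself is one.

\begin{algorithm}[H]
\caption{One stage of TA-SGF.}\label{alg:stage}
\begin{description}
\item[Input.] $x_0\in\X$ and $\Delta>0$. Set $\Lambda_0\equiv-\Delta$ and let $z_0$ be a center of $\Lambda_0$. For $t=0,\dots,T-1$, perform Steps 1 to 4.
\item[Step 1.] Set $y_t=(1-\alpha)x_t+\alpha z_t$. In one round of queries, compute
\[
P_t=\begin{cases}\Root(x_0),&t=0,\\ P_{\pi(t)}+\Inc(x_{\pi(t)},x_t,\lambda_t),&t\ge1,\end{cases}
\qquad Q_t=P_t+\Inc\Big(x_t,y_t,\frac1{4\alpha}\Big).
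\]
\item[Step 2.] Set $\Lambda_{t+1}=\max\{\Lambda_t,Q_t\}$ and let $z_{t+1}$ be a center of $\Lambda_{t+1}$.
\item[Step 3.] If $\|z_{t+1}-z_t\|\le r$, call $t$ \emph{serious} and set $x_t^+=(1-\alpha)x_t+\alpha z_{t+1}$. Otherwise set $x_t^+=x_t$.
\item[Step 4.] Pull toward the parent: $x_{t+1}=(1-\theta)x_t^++\theta x_{\pi(t+1)}$.
\item[Output.] The average of $x_t$ over the serious $t$, or $x_0$ if there are none.
\end{description}
\end{algorithm}

All iterates lie in $\X$, and the size of every batch is determined before the run. The next proposition says that the centers of increasing models move little. Its last inequality is a functional version of the Steiner point bound in \cite{BKLLS}.

\begin{proposition}\label{prop:center}
\begin{itemize}
\item[(a)] For every continuous convex $\Lambda$ on $\X$, we have $\Lambda(z(\Lambda))\le\min_\X\Lambda+2\eta$.
\item[(b)] Let $T\ge3$ and let $\Lambda_0\le\dots\le\Lambda_T$ be such functions. Put $\bar z_t=z(\Lambda_t)$ and $\Gamma=2+(\min_\X\Lambda_T-\min_\X\Lambda_0)/\eta$. Then
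\[
\sum_{t=0}^{T-1}\|\bar z_{t+1}-\bar z_t\|^2\le\Gamma D^2,\qquad\sum_{t=0}^{T-1}\|\bar z_{t+1}-\bar z_t\|\le4\Gamma w\sqrt{\ln T}.
\]
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix \ref{app:center}.
\end{proof}

\section{Main complexity results for the TA-SGF}\label{sec:main}

We have not tried to minimize the constants or the logarithmic factors.

\subsection{Complexity of the TA-SGF for convex S-ZOO problems}

Let $\A(t)$ be the set of nonzero integers among $t,\pi(t),\pi(\pi(t)),\dots$, with $\A(0)=\emptyset$. We need three facts about the tree.

\begin{lemma}\label{lem:tree}
\begin{itemize}
\item[(a)] For $0\le t<T$ we have $|\A(t)|\le J$. Each $k\in[T-1]$ lies in $\A(t)$ for exactly $m(k)$ such $t$. Moreover $\sum_{k=1}^{T-1}m(k)=JT/2$.
\item[(b)] In every run of Algorithm \ref{alg:stage}, $\|x_t-x_{\pi(t)}\|\le\alpha D\,m(t)$ for all $t\in[T]$.
\item[(c)] There are $\omega_1,\dots,\omega_T\in[1/2,1]$ with the following property. If real numbers satisfy $g_t\le(1-\theta)g_{t-1}+\theta g_{\pi(t)}+c_t$ for all $t\in[T]$, then $g_T\le g_0+\sum_{t=1}^T\omega_tc_t$.
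\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:tree}.
\end{proof}

\begin{proposition}\label{prop:stage}
Let Assumptions \ref{a:oracle}--\ref{a:var} hold. Algorithm \ref{alg:stage} uses $T$ rounds and at most
\begin{equation}\label{stagecost}
Cq\Big(T+\frac{\sigma^2w^2}{\Delta^2}+J^3\frac{Lw^2}\Delta+\chi J^4\frac{\sigma LDw^2}{\Delta^2}\Big)
\end{equation}
queries. Suppose that $\X$ contains a minimizer $x^*$ of \eqref{problem} and that $F(x_0)-F^*\le\Delta$. Then with probability at least $1-2Te^{-q/8}$, the output $\bar x$ satisfies $F(\bar x)-F^*\le\Delta/2$.
\end{proposition}

\begin{proof}
\emph{Step 1: the cost.} By Lemma \ref{lem:tree}(a), the sum of $1/\lambda$ over all calls to $\Inc$ is
\[
\frac{4\alpha}\theta\cdot\frac{JT}2+4\alpha T=128(J^2+1).
\]
There are fewer than $2T$ such calls. So the number of queries is at most $q[2n_0+10T+640(J^2+1)N_\tau]$, which is bounded by \eqref{stagecost}.

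\emph{Step 2: the planes.} Adding a constant to $f$ does not change the run, so we may assume $F(x_0)=0$. Then $-\Delta\le F^*\le0$. Lemma \ref{lem:tree}(b) and the bound $\|y_t-x_t\|\le\alpha D$ show that every call to $\Inc$ satisfies $\lambda\|a-b\|\le D$. The arguments of each call are fixed before its samples are drawn. Hence, with probability at least $1-2Te^{-q/8}$, the conclusions of Lemma \ref{lem:est} hold for all $2T$ estimators. We work on this event from now on.

Put $B_k=B(x_{\pi(k)},x_k)$. Add the estimates along the path from $0$ to $t$ and the one from $x_t$ to $y_t$. The tangent planes telescope, and $\eta+(J+1)\tau=2\eta$. Therefore, on $\X$,
\begin{equation}\label{sandwich}
-2\eta-\frac{B(x_t,y_t)}{2\alpha}-2\sum_{k\in\A(t)}\lambda_kB_k\ \le\ Q_t-\ell_{y_t}\ \le\ 2\eta .
\end{equation}
The upper inequality gives $Q_t(x^*)\le F^*+2\eta$. Since also $\Lambda_0\le F^*$, we get
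\begin{equation}\label{valid}
\min_\X\Lambda_t\le F^*+2\eta\qquad(0\le t\le T).
\end{equation}

\emph{Step 3: at least half of the iterations are serious.} By \eqref{valid}, Proposition \ref{prop:center}(b) applies with $\Gamma\le2+(2\eta+\Delta)/\eta=68$. If $t$ is not serious, then \eqref{center} gives
\[
\|\bar z_{t+1}-\bar z_t\|>\frac r2=\frac1{64}\sqrt{\frac{\Delta T}L}.
\]
The number of such $t$ is therefore at most
\[
\min\Big\{68\cdot64^2\,\frac{LD^2}{\Delta T},\ \ 272\cdot64\,\sqrt{\frac{Lw^2\ln T}{\Delta T}}\Big\},
\]
and by \eqref{T} this is at most $T/2$. Let $S$ be the set of serious indices, so that $|S|\ge T/2$.

\emph{Step 4: a serious iteration.} Put $g_t=F(x_t)-F^*\ge0$ and let $t\in S$. Then $\|x_t^+-y_t\|\le\alpha r$ and $L\alpha^2r^2/2=\alpha\eta$. By smoothness,
\[
F(x_t^+)\le\ell_{y_t}(x_t^+)+\alpha\eta=(1-\alpha)\big[F(x_t)-B(x_t,y_t)\big]+\alpha\,\ell_{y_t}(z_{t+1})+\alpha\eta .
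\]
By \eqref{center} and \eqref{valid}, $Q_t(z_{t+1})\le\Lambda_{t+1}(z_{t+1})\le F^*+5\eta$. The lower inequality in \eqref{sandwich} then yields
\[
\ell_{y_t}(z_{t+1})\le F^*+7\eta+\frac{B(x_t,y_t)}{2\alpha}+2\sum_{k\in\A(t)}\lambda_kB_k .
\]
In the combination of the last two displays, $B(x_t,y_t)$ has coefficient $\alpha-1/2\le0$. Dropping that term and inserting $\lambda_k$, we obtain
\begin{equation}\label{serious}
F(x_t^+)-F(x_t)\le-\alpha(g_t-8\eta)+\frac\theta2\sum_{k\in\A(t)}\frac{B_k}{m(k)}\qquad(t\in S).
\end{equation}
For $t\notin S$ the left side is zero.

\emph{Step 5: the pull toward the parent cancels the slack.} Evaluate the affine function $\ell_{x_{t+1}}$ at $x_{t+1}=(1-\theta)x_t^++\theta x_{\pi(t+1)}$. For every $t$, this gives
\[
F(x_{t+1})\le(1-\theta)F(x_t^+)+\theta\big[F(x_{\pi(t+1)})-B_{t+1}\big].
\]
So Lemma \ref{lem:tree}(c) applies with $c_{t+1}=(1-\theta)[F(x_t^+)-F(x_t)]-\theta B_{t+1}$. Using \eqref{serious}, $B_k\ge0$ and $1/2\le\omega_t\le1$, we find
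\[
0\le g_T\le\Delta-\alpha(1-\theta)\sum_{t\in S}\omega_{t+1}(g_t-8\eta)+\frac\theta2\sum_{t=0}^{T-1}\sum_{k\in\A(t)}\frac{B_k}{m(k)}-\frac\theta2\sum_{k=1}^TB_k .
\]
By Lemma \ref{lem:tree}(a), the double sum equals $\sum_{k=1}^{T-1}B_k$. The last two terms thus have a nonpositive sum. Since $\theta\le1/2$ and $g_t\ge0$,
\[
\frac12\sum_{t\in S}g_t\le\sum_{t\in S}\omega_{t+1}g_t\le8\eta|S|+\frac{2\Delta}\alpha .
\]
Convexity and $|S|\ge T/2$ now give $F(\bar x)-F^*\le16\eta+8\Delta/(\alpha T)=\Delta/2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:oracle}--\ref{a:var} hold, and let $\X$ contain a minimizer of \eqref{problem}. Let $0<\epsilon<LD^2/2$, $0<p<1$ and $\zeta=\ln(eLD^2/\epsilon)$. Algorithm \ref{alg:main} uses
\begin{equation}\label{Kbound}
K\le C\min\Big\{\Big(\frac{LD^2}\epsilon\Big)^{1/2},\ \Big(\frac{\zeta Lw^2}\epsilon\Big)^{1/3}\Big\}
\end{equation}
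rounds. With $q=\lceil8\ln(2K/p)\rceil$, it makes
\begin{equation}\label{Nbound}
N\le C\Big(\zeta+\ln\frac1p\Big)\Big(\frac{\sigma^2w^2}{\epsilon^2}+\zeta^3\frac{Lw^2}\epsilon+\chi\zeta^4\frac{\sigma LDw^2}{\epsilon^2}\Big)
\end{equation}
queries, and its output satisfies $F(\hat x)-F^*\le\epsilon$ with probability at least $1-p$. In particular, under Assumption \ref{a:weak} the choice \eqref{l1} gives the bounds \eqref{headline}.
\end{theorem}

\begin{proof}
By \eqref{coco}, every point of $\X$ has gap at most $LD^2/2$. So the first stage has a valid input. The stage lengths sum to $K$, and Proposition \ref{prop:stage} shows that all stages succeed with probability at least $1-2Ke^{-q/8}\ge1-p$.

Every stage has $\epsilon<\Delta\le LD^2/2$. Either $T=64$, or $T/2$ violates both conditions in \eqref{T}. The first condition gives $T\le C(LD^2/\Delta)^{1/2}$. Hence $J\le C\zeta$ and $T\le CLw^2/\Delta$. The second then gives $T\le C(\zeta Lw^2/\Delta)^{1/3}$. The values of $\Delta$ form a geometric sequence, so summing these bounds proves \eqref{Kbound}. It follows that $q\le C(\zeta+\ln(1/p))$, and summing \eqref{stagecost} proves \eqref{Nbound}.
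\end{proof}

\begin{remark}\label{rem}
We record some consequences and practical points.
\begin{itemize}
\item The output always lies in $\X$. Taking $p=\epsilon/(LD^2)$ therefore gives $\E[F(\hat x)]-F^*\le2\epsilon$.
\item The dimension enters \eqref{Kbound} and \eqref{Nbound} only through $w$. Under weak sparsity the query bound is linear in $\ln d$, as in \cite{LY}. For the convex hull of any $n$ points of norm at most $R$, one may take $w=2R\sqrt{2\ln(2n)}$. For $n\times n$ matrices of nuclear norm at most $R$, one may take $w=4R\sqrt n$, although $d=n^2$.
\item A center can be found by sampling. Let $z$ be the average of $k$ independent copies of $v_\Lambda(u)$. By Chebyshev's inequality, the first condition in \eqref{center} fails with probability at most $16D^2/(kr^2)$. The second fails with probability at most $1/k$, by \eqref{pointwise} below and the Gaussian Poincar\'e bound $\operatorname{Var}|u|_\X\le D^2$. So a value of $k$ polynomial in $LD^2/\epsilon$ and $1/p$ adds at most $p$ to the total failure probability. For the $\ell_1$ ball, each copy solves a convex quadratic program.
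\item Under Assumption \ref{a:weak}, the output can be made sparse without queries by Maurey's sampling argument. Write $\hat x$ as the mean of a random vector that is zero or $\pm R$ times a coordinate vector, and average $k$ copies. The result has at most $k$ nonzero entries, and its expected cost exceeds $F(\hat x)$ by at most $LR^2/(2k)$.
\end{itemize}
\end{remark}

\subsection{Complexity of the TA-SGF for strongly convex S-ZOO problems}

Under Assumption \ref{a:strong} the set $\X$ can shrink with the gap. We start Algorithm \ref{alg:main} from $x=0$ and $\Delta=LR^2/2$. Before each stage, let $\rho=\sqrt{2\Delta/\mu}$, and let $x'$ keep the $s$ entries of $x$ of largest magnitude and be zero elsewhere. The stage is run with
\begin{equation}\label{shrink}
\begin{gathered}
\X=\operatorname{conv}\Big(\{x\}\cup\big\{v:\|v-x'\|\le2\rho,\ \|v-x'\|_1\le2\rho\sqrt{2s}\big\}\Big),\\
D=4\rho,\qquad w=10\rho\sqrt{s\ln(2d)} .
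\end{gathered}
\end{equation}

\begin{theorem}\label{thm:strong}
Let Assumptions \ref{a:oracle}--\ref{a:weak} and \ref{a:strong} hold, and let $0<\epsilon<LR^2/2$ and $0<p<1$. Put $\kappa=L/\mu$, $\zeta=\ln(e\kappa)$ and $I=\lceil\log_2(LR^2/(2\epsilon))\rceil$. With $q=\lceil8\ln(2K/p)\rceil$, the method above reaches $F(\hat x)-F^*\le\epsilon$ with probability at least $1-p$. Its numbers of rounds and queries satisfy
\begin{align*}
K&\le CI\min\big\{\sqrt\kappa,\ (s\kappa\zeta\ln d)^{1/3}\big\},\\
N&\le Cs\ln d\,\ln\frac Kp\,\Big(\frac{\sigma^2}{\mu\epsilon}+I\zeta^3\kappa+\chi\zeta^4\frac{\kappa\sigma}{\sqrt{\mu\epsilon}}\Big).
\end{align*}
\end{theorem}

\begin{proof}
Suppose $F(x)-F^*\le\Delta$, as is true at the start. Strong convexity gives $\|x-x^*\|\le\rho$. Since $x'$ is a nearest $s$-sparse vector to $x$, we have $\|x-x'\|\le\rho$ and $\|x^*-x'\|\le2\rho$. The vector $x^*-x'$ has at most $2s$ nonzero entries, so $x^*\in\X$. The set $\X$ lies in the Euclidean ball of radius $2\rho$ about $x'$, and
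\[
\E|u|_\X\le2\big(2\rho\sqrt{2s}\,\E\|u\|_\infty+\E|\ip u{x-x'}|\big)\le8\rho\sqrt{s\ln(2d)}+2\rho\le w .
\]
Thus Proposition \ref{prop:stage} applies as long as all earlier stages have succeeded, and the probability bound follows as before.

In each of the $I$ stages, $LD^2/\Delta=32\kappa$ and $Lw^2/\Delta=200\,s\kappa\ln(2d)$. This gives $J\le C\zeta$ and the bound on $K$. It also bounds \eqref{stagecost} by
\[
Cqs\ln d\,\Big(\frac{\sigma^2}{\mu\Delta}+\zeta^3\kappa+\chi\zeta^4\frac{\kappa\sigma}{\sqrt{\mu\Delta}}\Big).
\]
Summing over the stages proves the bound on $N$.
\end{proof}

\begin{remark}
For fixed problem constants, the strongly convex result of \cite{LY} uses order $\epsilon^{-1/2}$ rounds and $\epsilon^{-2}\ln d$ queries, and it does not need to know $s$. Theorem \ref{thm:strong} needs $s$ and uses $O(\ln(1/\epsilon))$ rounds and $\tO(1/\epsilon)$ queries. Its round bound is below the accelerated bound $\sqrt\kappa\,I$ when $s\zeta\ln d\ll\sqrt\kappa$. We do not claim that Theorem \ref{thm:strong} is optimal.
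\end{remark}

\subsection{Lower bounds and the minimax error of $K$ rounds of $M$ queries}

The bounds below allow randomized algorithms, exact real answers, and queries and outputs anywhere in $\R^d$. Part (a) adapts the parallel constructions of \cite{Nem,DG} and the local smoothing of \cite{GN} to unconstrained queries. Parts (b) and (c) are standard arguments, included for completeness.

\begin{theorem}\label{thm:lower}
Consider an algorithm that uses at most $K\ge1$ rounds and at most $N\ge1$ queries. For each item below there is an instance satisfying Assumptions \ref{a:oracle}--\ref{a:convex} on which $\E[F(\hat x)]-F^*$ is at least
\begin{itemize}
\item[(a)] $2^{-10}LR^2/K^3$, provided that $d\ge2^{17}K^4N$;
\item[(b)] $LR^2/(8N)$, provided that $d\ge2N$;
\item[(c)] $\frac18\min\{LR^2,\ \sigma R/\sqrt N\}$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

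Let $\mathcal E_\chi(K,M)$ be the infimum, over algorithms with $K$ rounds of at most $M$ queries, of the worst-case value of $\E[F(\hat x)]-F^*$. The worst case is taken over the instances satisfying Assumptions \ref{a:oracle}--\ref{a:weak}, and also Assumption \ref{a:convex} if $\chi=0$.

\begin{corollary}\label{cor}
Let $K,M\ge1$ and $d\ge2^{17}K^5M$. If $\chi=0$ or $\sigma\ge LR$, then
\[
c\,\Psi\le\mathcal E_\chi(K,M)\le C\ln d\,\ln^4(2K)\,\Psi,\qquad
\Psi:=\min\Big\{LR^2,\ \frac{LR^2}{K^3}+\frac{LR^2}{KM}+\frac{\sigma R}{\sqrt{KM}}\Big\}.
\]
In the remaining case the lower bound is unchanged, and the upper bound holds with $\sqrt{\sigma LR}$ in place of $\sigma$. The upper bounds hold for every $d\ge3$.
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{thm:lower} with $N=KM$. For the upper bound, let $C_1$ be a large universal constant and put
\[
\epsilon=C_1\ln d\,\ln^4(2K)\Big(\frac{LR^2}{K^3}+\frac{LR^2}{KM}+\frac{R\sqrt{\sigma^2+\chi\sigma LR}}{\sqrt{KM}}\Big).
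\]
The output $0$ has gap at most $LR^2/2$, so we may assume $\epsilon<LR^2/2$. Apply Theorem \ref{thm:main} with \eqref{l1} and $p=\epsilon/(LD^2)$. Since $\epsilon\ge LR^2/K^3$, both $\zeta$ and $\ln(1/p)$ are at most $C\ln(2K)$. For large $C_1$, the algorithm therefore uses at most $K/2$ rounds and $KM/2$ queries. Split each round of $n$ queries into $\lceil n/M\rceil$ rounds. This leaves at most $K$ rounds of at most $M$ queries, and the expected gap is at most $2\epsilon$ by Remark \ref{rem}.
\end{proof}

\begin{remark}
Under its hypotheses, Corollary \ref{cor} tells how a budget $N=KM$ can be divided. Up to logarithms, and when $\Psi<LR^2$, batching loses no accuracy exactly when
\[
K\gtrsim\min\{N^{1/3},\ (LR/\sigma)^{1/3}N^{1/6}\}.
\]
For fixed $L,R$ and $\sigma>0$, a batch may thus hold about $N^{5/6}$ queries. A method whose first error term is $LR^2/K^2$ permits only about $N^{3/4}$.
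\end{remark}

\section{Concluding remarks}\label{sec:end}

In smooth convex S-ZOO, weak sparsity reduces the number of rounds as well as the dependence on $d$. The number of rounds that a dimension-insensitive method needs in high dimension is $(LR^2/\epsilon)^{1/3}$, up to logarithms. For convex sample costs, or for $\sigma\ge LR$, this is compatible with the optimal number of queries.

We do not know whether the term $\sigma LR^3/\epsilon^2$ is necessary at this number of rounds when the sample costs are nonconvex and $\sigma\ll LR$. We also do not know whether two evaluations per sample suffice for the same bounds. The constants in our analysis are large, and we have not tested the method numerically.

\appendix
\section{Technical proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:center}}\label{app:center}

(a) Compare $v_\Lambda(u)$ in \eqref{phi} with a minimizer of $\Lambda$. This gives
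\begin{equation}\label{pointwise}
\Lambda(v_\Lambda(u))\le\min_\X\Lambda+\eta+\frac\eta w|u|_\X .
\end{equation}
Take expectations and use Jensen's inequality.

(b) Inserting a fixed minimizer of $\Lambda$ in \eqref{phi} gives $\E\phi_\Lambda\le\min_\X\Lambda+\eta$. Dropping the quadratic term gives $\phi_\Lambda(u)\ge\min_\X\Lambda-\eta|u|_\X/w$, so $\E\phi_\Lambda\ge\min_\X\Lambda-\eta$. Write $\phi_t,v_t$ for $\phi_{\Lambda_t},v_{\Lambda_t}$ and define
\[
H_t(u)=\frac w\eta\big(\phi_{t+1}(u)-\phi_t(u)\big).
\]
Then $\sum_t\E H_t\le\Gamma w$.

The objective in \eqref{phi} is strongly convex with modulus $2\eta/D^2$, and $\Lambda_{t+1}\ge\Lambda_t$. Hence
\[
H_t(u)\ge\frac w{D^2}\|v_{t+1}(u)-v_t(u)\|^2\ge0 .
\]
Jensen's inequality and summation over $t$ prove the first bound.

By Danskin's theorem, $H_t$ is continuously differentiable with $\nabla H_t=v_{t+1}-v_t$, so $\|\nabla H_t\|\le D$. Gaussian integration by parts and the Gaussian Poincar\'e inequality give
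\[
\bar z_{t+1}-\bar z_t=\E[uH_t(u)],\qquad(\E H_t^2)^{1/2}\le\E H_t+D .
\]
Let $e$ be a unit vector, $Z=\ip eu$ and $b=2\sqrt{\ln T}$. From $\mathbb P(Z>b+y)\le\frac12e^{-(b^2+y^2)/2}$ for $y\ge0$, we get $\E(Z-b)_+^2\le e^{-b^2/2}=T^{-2}$. Since $H_t\ge0$, the Cauchy--Schwarz inequality yields
\[
\ip e{\bar z_{t+1}-\bar z_t}\le b\,\E H_t+\E[(Z-b)_+H_t]\le(b+1)\E H_t+D/T .
\]
Maximize over $e$ and sum over $t$. The total is at most $(b+1)\Gamma w+D\le4\Gamma w\sqrt{\ln T}$. \qed

\subsection{Proof of Lemma \ref{lem:tree}}\label{app:tree}

(a) The map $\pi$ erases the lowest nonzero binary digit. So $|\A(t)|$ is the number of nonzero digits of $t$, and $k\in\A(t)$ if and only if $k\le t<k+m(k)$. For $0\le j<J$, exactly $T/2^{j+1}$ integers $k\in[T-1]$ have $m(k)=2^j$. The three claims follow.

(b) Let $a=\pi(t)$, which is a multiple of $2m(t)$. For $a<k\le t$ we have $m(k)=m(k-a)\le k-a$, so $a\le\pi(k)<k$. We show by induction that $\|x_k-x_a\|\le\alpha D(k-a)$ for $a\le k\le t$. The point $x_k$ is a convex combination of $x_{k-1}^+$ and $x_{\pi(k)}$. Both are within $\alpha D(k-a)$ of $x_a$, by the induction hypothesis and $\|x_{k-1}^+-x_{k-1}\|\le\alpha D$. Taking $k=t$ proves the claim.

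(c) Consider a random walk that moves from $k\ge1$ to $k-1$ with probability $1-\theta$ and to $\pi(k)$ with probability $\theta$, and stops at $0$. It is strictly decreasing. By induction on the starting state $k$, the number $g_k$ is at most $g_0$ plus the expected sum of $c_t$ over the nonzero states visited. The claimed inequality therefore holds when $\omega_t$ is the probability that the walk started at $T$ visits $t$.

That walk misses $t$ only by jumping to the parent from some $k$ with $\pi(k)<t<k$. Such a $k$ has $m(k)\in\{2,4,\dots,2^J\}$. It is determined by $m(k)$, being the only multiple of $m(k)$ in $(t,t+m(k))$. There are thus at most $J$ such states, and each is visited at most once. Hence $1-\omega_t\le J\theta=1/2$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In each part we draw the instance at random and bound the average error. We may therefore fix the algorithm's random seed. By truncation, we may assume that it respects its budgets on every sequence of answers. In (a) and (b) we take $f(\cdot,\xi)=F$.

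\medskip\noindent
(a) Let $n=K+1$, $\varrho=2n^{3/2}$ and $b_j=2n-j$. Draw distinct indices $i_1,\dots,i_n\in[d]$ uniformly. In this part, subscripts on $x$ and $y$ denote coordinates. For $k\in[n]$ define
\[
h_k(x)=\max\Big\{0,\ 2(\|x\|-\varrho),\ \max_{j\le k}(b_j-x_{i_j})\Big\},\qquad
\Phi_k(x)=\min_y\big\{h_k(y)+4\|y-x\|^2\big\}.
\]
The function $h_k$ is convex and $2$-Lipschitz. Its Moreau envelope $\Phi_k$ is convex and nonnegative, has an $8$-Lipschitz gradient, and satisfies $h_k-1/4\le\Phi_k\le h_k$. The minimizing $y$ is within $1/4$ of $x$.

Consider the vector with entry $b_j$ in position $i_j$ for each $j$, and zeros elsewhere. Its Euclidean norm is at most $\varrho$ and its 1-norm is at most $2n^2$. The function $\Phi_n$ vanishes there. Hence
\[
F(x)=\frac{La^2}8\,\Phi_n(x/a),\qquad a=\frac R{2n^2},
\]
is an admissible instance with $F^*=0$. After rescaling, we may regard the algorithm as querying $\Phi_n$.

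Treat the output as one more query, made in round $n$. Call a query $x$ in round $k$ \emph{good} if $\|x\|\ge4\varrho$, or if $|x_{i_j}|\le1/4$ for all $j\ge k$. We claim that a good query has $\Phi_n(x)=\Phi_k(x)$. Let $\|y-x\|\le1/4$.
\begin{itemize}
\item In the first case $\|y\|\ge3\varrho$. So $2(\|y\|-\varrho)\ge\|y\|+2n\ge b_j-y_{i_j}$ for all $j$.
\item In the second case, $b_j-y_{i_j}\le b_k-1/2\le b_k-y_{i_k}$ for all $j>k$.
\end{itemize}
In both cases $h_n(y)=h_k(y)$, which proves the claim.

Now simulate the algorithm, answering round $k$ with $\Phi_k$. The simulated queries of round $k$ depend only on $i_1,\dots,i_{k-1}$. Given these indices, each $i_j$ with $j\ge k$ is uniform on at least $d-n$ positions. A query of norm less than $4\varrho$ has at most $256\varrho^2=1024n^3$ entries of magnitude above $1/4$. The expected number of queries that are not good is therefore at most
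\[
\frac{1024\,n^4(N+1)}{d-n}\le\frac{2^{15}K^4N}{2^{16}K^4N}=\frac12 .
\]
So with probability at least $1/2$ they are all good. In that event the simulated and actual runs coincide, by induction on the rounds. The output $x$ is good for round $n$, so $h_n(x)\ge n-1/4$ and $\Phi_n(x)\ge n/2$. The expected gap for $F$ is at least
\[
\frac12\cdot\frac{La^2}8\cdot\frac n2=\frac{LR^2}{128\,n^3}\ge\frac{LR^2}{2^{10}K^3}.
\]

\medskip\noindent
(b) Let $n=2N$, and draw $x^*$ uniformly from the sphere of radius $R/\sqrt n$ in the first $n$ coordinates. Then $\|x^*\|_1\le R$. Put $F(x)=\frac L2\|x\|^2-L\ip{x^*}x$, so that $F(x)-F^*=\frac L2\|x-x^*\|^2$.

Each query reveals one linear measurement of $x^*$. Giving the algorithm more information if necessary, we may assume that it measures along $N$ adaptively chosen orthonormal directions in $\R^n$. Given the first $k$ answers, the unmeasured component of $x^*$ is uniform on a sphere in the orthogonal complement of the first $k$ directions. This follows by induction from rotation invariance. The next measurement removes a fraction $1/(n-k)$ of its squared norm on average. After $N$ answers, the unmeasured component has conditional mean zero and expected squared norm
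\[
\Big(1-\frac Nn\Big)\frac{R^2}n=\frac{R^2}{4N}.
\]
Hence $\E\|\hat x-x^*\|^2\ge R^2/(4N)$, and the claim follows.

\medskip\noindent
(c) We may assume $\sigma>0$. Let $\nu=\min\{L,\sigma/(2R\sqrt N)\}$ and $f(x,\xi)=\frac\nu2x_1^2-\xi x_1$, where $x_1$ is the first coordinate. Let $\xi$ be normal with variance $\sigma^2$ and mean $\pm\nu R$, the sign being chosen at random. Both instances are admissible. Their gaps are $\frac\nu2(x_1\mp R)^2$, which sum to at least $\nu R^2$ at every point.

The algorithm evaluates at most $N$ samples. The two laws of $N$ samples have Kullback--Leibler divergence $2N\nu^2R^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The average expected gap is thus at least $\nu R^2/4$, which proves the claim. \qed

\end{document}
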